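# Approximating Normal Cones to Semidefinite Constraints from Finitely Many Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sets of the form
$$S=\{x\in\mathbb R^n \mid g_i(x)\le 0,\ i=1,\dots,N\},$$
where the $g_i$ are the eigenvalues of an unknown $C^{1,1}$ symmetric matrix function and an oracle returns only their values. At a point where $k\ge2$ eigenvalues are active, the $g_i$ need not be differentiable and the normal cone need not be polyhedral. We prove that, under Robinson's constraint qualification, the whole cone can nevertheless be approximated from $2nk(k+1)+4$ samples, taken within radius $\varepsilon$ in directions fixed in advance.

For each fixed constraint, a suitable fit to the samples has error $O(\varepsilon)$, and every consistent fit has error $O(\varepsilon^{1/2})$, whatever the value of $k$. Uniformly over well-conditioned constraints the error is $O(\varepsilon^{1/k})$. For fixed directions and $n,k\ge2$, the last two rates are optimal, and neither exponent in the sample size $O(nk^2)$ can be lowered. The square-root rate comes from a new perturbation theorem for hyperbolic polynomials.

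Given $k$, an interior direction and conditioning bounds, polynomially many calls suffice even if the oracle reports only the number of violated constraints, whereas a pass/fail oracle can require exponentially many. All bounds count oracle calls, not arithmetic operations.

**Keywords:** normal cone, oracle, derivative-free optimization, semidefinite constraint, multiple eigenvalue, hyperbolic polynomial

**AMS Classification** Primary: 90C56, 90C22; Secondary: 49J52, 15A18, 26C10

## 1 Introduction

Optimality conditions and stopping tests for constrained problems are expressed through the normal cone to the feasible set. We fix the definition at the outset.

**Definition 1.1 (normal cone)** Let $S\subseteq\mathbb R^n$ be closed. A vector $w$ is a regular normal to $S$ at $x\in S$ if $\langle w,x'-x\rangle\le o(|x'-x|)$ for $x'\in S$. The normal cone $N_S(\bar x)$ consists of all limits of regular normals at points of $S$ tending to $\bar x$.

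When $S$ comes from a simulation, this cone must be inferred from samples. Hare and Lewis [HL05] gave a convergent approximation for regular sets with a pass/fail oracle. Davis and Hare [DH12] showed that structure allows much more. If $S$ is defined by smooth inequalities $g_i\le0$ whose values are reported, and the active gradients are linearly independent, then $n+1$ samples within radius $\varepsilon$ give the cone to accuracy $O(\varepsilon)$. Only the radius depends on the accuracy. The number of samples does not.

Their result rests on the fact that each active constraint contributes one generator of the cone. This fails when the reported numbers are eigenvalues. That is the usual situation for frequency and buckling constraints, where optimal designs often have several eigenvalues active at once [SLO94]. For instance, the matrix
$$G(x)=\begin{pmatrix}x_1-x_3&x_2\\x_2&-x_1-x_3\end{pmatrix}$$
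has eigenvalues $\pm(x_1^2+x_2^2)^{1/2}-x_3$. The normal cone to $\{x\mid G(x)\preceq0\}$ at the origin is circular, and two simplex gradients cannot approximate it.

General oracle methods do not fill this gap. They find one approximate normal to a convex set cheaply [LSV18], but the method of [BKK23] for recovering a whole polytope already uses a number of calls exponential in the inverse square of the accuracy.

We show that the conclusion of Davis and Hare survives the loss of both differentiability and polyhedrality. With $k$ active eigenvalues, $O(nk^2)$ fixed directions give the whole normal cone at a linear rate (Theorem 3.5). No eigenvectors are used. We assume Robinson's constraint qualification, but not the nondegeneracy condition that plays the role of linear independence in semidefinite programming. For comparison, direct interpolation of the relevant characteristic polynomial would take $\binom{n+k-1}{k}$ samples.

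The main difficulty is stability. Errors $\delta$ in the coefficients of a polynomial of degree $k$ can move its roots by $\delta^{1/k}$. In Section 2 we prove that near any fixed hyperbolic polynomial the exponent is $1/2$, in every degree and every number of variables. For one univariate polynomial this is elementary. The content is uniformity in the remaining variables, along which roots may collide to any order. The closest results known to us are Bronshtein's Lipschitz bound along smooth families [Bro79, PR15], and the continuity theorem of Parusiński and Rainer [PR24], which is quantitative for simple roots. A related failure of Lipschitz stability occurs in matrix phase retrieval [BD21].

Section 3 constructs the samples and the approximation. Section 4 treats oracles that report less, and Section 5 gives lower bounds.

### 1.1 Eigenvalue Constraints

We write $\mathbb B$ for the Euclidean unit ball of $\mathbb R^n$, $\mathbb S^N$ for the real symmetric matrices with the operator norm, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. Throughout, $G:\mathbb R^n\to\mathbb S^N$ has a locally Lipschitz derivative, and
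$$g_i=\lambda_i\circ G,\qquad S=\{x\mid g_i(x)\le0,\ i=1,\dots,N\}.$$
We fix $\bar x\in S$ at which exactly $k\ge1$ of the $g_i$ vanish. Diagonal $G$ gives finitely many smooth constraints, with their values reported in sorted order. Block diagonal $G$ gives intersections.

**Definition 1.2 (pencil)** A pencil of order $k$ is a linear map $A:\mathbb R^n\to\mathbb S^k$. We put $\|A\|=\max_{y\in\mathbb B}\|A(y)\|$ and
$$p_A(y,t)=\det(tI-A(y)),\qquad W(A)=\{A^*Z\mid Z\succeq0,\ \operatorname{tr}Z=1\},\qquad K(A)=\operatorname{cone}W(A).$$

The set $W(A)$ is compact and convex, with support function $\lambda_1(A(\cdot))$.

**Definition 1.3 (active pencil and Robinson's condition)** Let the columns of $U$ be an orthonormal basis of $\ker G(\bar x)$. The active pencil is $A(y)=U^T(DG(\bar x)y)U$. Robinson's constraint qualification holds if $\gamma=\operatorname{dist}(0,W(A))>0$, or equivalently if $A(v)\prec0$ for some $v$.

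**Proposition 1.4 (first order data)** Let $A$ be the active pencil.

1. Under Robinson's constraint qualification, $N_S(\bar x)=K(A)$.
2. There are $L,\varepsilon_0>0$ such that
$$|g_i(\bar x+y)-\lambda_i(A(y))|\le L|y|^2\qquad(i\le k,\ |y|\le\varepsilon_0).$$
They depend only on bounds for $\|DG(\bar x)\|$, the Lipschitz constant of $DG$ on $\bar x+\mathbb B$ and, if $k<N$, the number $1/|g_{k+1}(\bar x)|$.

**Proof:** The normal cone to the negative semidefinite cone at $G(\bar x)$ is $\{UZU^T\mid Z\succeq0\}$, so part 1 is [RW98, Thm 6.14].

In an orthonormal basis extending $U$, the matrix $G(\bar x+y)$ has diagonal blocks $A(y)+O(|y|^2)$ and $G_2+O(|y|)$, with $G_2\prec0$ fixed. Its off-diagonal block $E$ is $O(|y|)$. Deleting $E$ moves each eigenvalue by at most $\|E\|^2$ divided by the distance between the spectra of the diagonal blocks [LL05]. Weyl's inequality now gives part 2. □

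We measure the distance $\mathrm d(K,K')$ between cones by the Hausdorff distance between $K\cap\mathbb B$ and $K'\cap\mathbb B$. This is the sine of the angle used in [DH12], and it never exceeds 1.

**Lemma 1.5** Let $A,B$ be pencils with $\gamma=\operatorname{dist}(0,W(A))>0$, and let $\omega=\max_{y\in\mathbb B}|\lambda_1(A(y))-\lambda_1(B(y))|$. Then $\mathrm d(K(A),K(B))\le2\omega/\gamma$.

**Proof:** We argue as in [DH12, Thm 2.7]. The number $\omega$ is the Hausdorff distance between $W(A)$ and $W(B)$, and we may assume $\omega\le\gamma/2$. A unit vector in either cone is $w/|w|$, with $w$ in the corresponding set $W$ and $|w|\ge\gamma/2$. Choose $w'$ in the other set with $|w-w'|\le\omega$. Then $w'/|w|$ lies in the other cone and is within $2\omega/\gamma$ of $w/|w|$. □

## 2 Roots of Hyperbolic Polynomials

Let $\mathcal H$ be the set of real homogeneous polynomials $p(y,t)$ of degree $k$ that are monic in $t$ and have only real roots $\lambda^p_1(y)\ge\dots\ge\lambda^p_k(y)$ for every $y\in\mathbb R^n$. It contains every $p_A$. We put
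$$\|p\|=\max_{y\in\mathbb B,\,|t|\le1}|p(y,t)|,\qquad \Delta(p,p')=\max_{y\in\mathbb B}\max_i|\lambda_i^p(y)-\lambda_i^{p'}(y)|.$$

We first bound the roots along an arc. Curve selection and weighted rescaling are classical tools for hyperbolic equations [Sve69, IP74]. Controlling real roots by the sum of their squares is also the starting point of [PR15].

**Lemma 2.1** Let $\nu_1,\dots,\nu_k$ be real convergent power series in $s$, of orders $m_l\in\{0,1,\dots,\infty\}$. Let $a\ge1$, and let
$$P(s,t)=\prod_{l=1}^k(t-\nu_l(s)),\qquad R(\sigma,s,t)=\sum_{h\ge a,\ i\ge0,\ 0\le j<k}c_{hij}\,\sigma^hs^it^j,$$
with $R$ real and convergent. Suppose $P+R$ has only real roots in $t$ for all small $\sigma,s>0$. Then, as $\sigma\downarrow0$, at least $\#\{l\mid m_l\ge a/2\}$ roots of $(P+R)(\sigma,\sigma,\cdot)$ are $O(\sigma^{a/2})$.

**Proof:** For $\alpha\ge0$ and $\beta>0$ define, with the convention $\infty\cdot\alpha=\infty$,
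$$\Phi(\alpha,\beta)=\sum_l\min\{\beta,m_l\alpha\}.$$
A *term* is a triple $(h,i,j)$ with $c_{hij}\ne0$. Call $\beta$ *admissible* if
$$h+i\alpha+j\beta\ge\Phi(\alpha,\beta)\quad\text{for all terms and all }\alpha\ge0.\tag{1}$$

*Part I: rescaling.* Fix an admissible $\beta$ and any $\alpha\ge0$. Put
$$I=\{l\mid m_l\alpha\ge\beta\},\qquad r=|I|,\qquad m=\sum_{l\notin I}m_l.$$
Then $\Phi(\alpha',\beta)=r\beta+m\alpha'$ for $\alpha'=\alpha$ and for $\alpha'$ slightly larger. Call a term *tight* if it gives equality in (1) at $\alpha$. Applying (1) at $\alpha'>\alpha$, we see that tight terms satisfy
$$i\ge m,\qquad h+(i-m)\alpha=(r-j)\beta.\tag{2}$$
In particular, they have $j<r$.

Fix $u>0$, taken small if $\alpha=0$. As $\sigma\downarrow0$,
$$\sigma^{-\Phi(\alpha,\beta)}(P+R)(\sigma,\sigma^\alpha u,\sigma^\beta z)\longrightarrow P_0(u,z)+R_0(u,z)\tag{3}$$
coefficientwise in $z$, where
$$P_0=b(u)\prod_{l\in I}(z-\zeta_l(u)),\qquad R_0=\sum_{\text{tight}}c_{hij}u^iz^j.$$
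For $R$ this is dominated convergence, since (1) makes every power of $\sigma$ nonnegative. For $P$ it is checked factor by factor, with the following result.

- If $\alpha>0$, then $b(u)$ is a nonzero multiple of $u^m$, and each $\zeta_l(u)$ is a multiple of $u^{\beta/\alpha}$, possibly zero.
- If $\alpha=0$, then $b(u)=\prod_{l\notin I}(-\nu_l(u))\ne0$, and each $\zeta_l$ is zero.

The limit in (3) therefore has degree exactly $r$ in $z$. By Hurwitz's theorem its roots are real.

*Part II: $a/2$ is admissible.* Let
$$\kappa_{ij}=\max_{\alpha\ge0}\{\Phi(\alpha,1)-i\alpha-j\}.$$
The maximum is attained because the function is piecewise linear and bounded above. For large $i$ it is attained at $\alpha=0$, so the $\kappa_{ij}$ take finitely many values. By homogeneity of $\Phi$, a number $\beta$ is admissible exactly when $h\ge\beta\kappa_{ij}$ for all terms.

Suppose $a/2$ is not admissible. Let $\beta$ be the minimum of $h/\kappa_{ij}$ over terms with $\kappa_{ij}>0$. This minimum is attained, it is admissible, and $0<\beta<a/2$. For some $\alpha\ge0$ there is a tight term. Since (2) determines $h$ from $(i,j)$, tight terms cannot cancel, and so $R_0\ne0$.

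By (2), every tight term has $(r-j)\beta\ge a>2\beta$, hence $j\le r-3$. Thus $P_0+R_0$ and $P_0$ have the same three leading coefficients in $z$. The roots of $P_0+R_0$ are real, and their squares therefore sum to $\sum_{l\in I}\zeta_l(u)^2$.

If $\alpha=0$, all these roots vanish. Then $R_0(u,\cdot)=0$ for all small $u>0$, a contradiction.

If $\alpha>0$, the roots of both polynomials are $O(u^{\beta/\alpha})$ as $u\downarrow0$. Hence the coefficient of $z^j$ in $R_0$ is $O(u^{m+(r-j)\beta/\alpha})$. Every tight term then has $(i-m)\alpha\ge(r-j)\beta$, and (2) gives $h\le0$. This is again a contradiction.

*Part III.* Apply (3) with $\alpha=1$, $\beta=a/2$ and $u=1$. The limit has degree $r=\#\{l\mid m_l\ge a/2\}$. By Hurwitz's theorem, $r$ roots $z$ of the left side stay bounded. □

**Theorem 2.2 (square-root law)** For every $p\in\mathcal H$ there is a constant $C$ such that
$$\Delta(p,p')\le C\,\|p-p'\|^{1/2}\qquad\text{for all }p'\in\mathcal H\text{ with }\|p-p'\|\le1.$$

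**Proof:** Suppose not. Consider the triples $(p',y,c)$ with $p'\in\mathcal H$, $\|p'-p\|\le1$, $y\in\mathbb B$, $c>0$ and
$$\|p'-p\|^{1/2}<c\,\max_i|\lambda_i^p(y)-\lambda_i^{p'}(y)|.\tag{4}$$
They form a semialgebraic set that contains points with $c$ arbitrarily small. The roots in (4) are bounded, so the set has a limit point $(p,y_0,0)$. The curve selection lemma [BCR98, Prop 8.1.13] gives an analytic arc $(p_\sigma,y(\sigma),c(\sigma))$ that starts at this point and lies in the set for small $\sigma>0$.

After replacing $\sigma$ by a power of itself, Puiseux's theorem gives
$$p(y(s),t)=\prod_l(t-\xi_l(s))$$
with convergent power series $\xi_l$. These are real, because they take real values for $s>0$. By (4) we have $p_\sigma\ne p$, so $\|p_\sigma-p\|$ has exact order $\sigma^a$ for some integer $a\ge1$.

Call $l$ and $l'$ equivalent if $\xi_l-\xi_{l'}$ has order at least $a/2$. Fix $l$ and apply Lemma 2.1 to
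$$P=p\big(y(s),t+\xi_l(s)\big),\qquad R=(p_\sigma-p)\big(y(s),t+\xi_l(s)\big).$$
If the class of $l$ has $r$ members, then $r$ roots of $p_\sigma(y(\sigma),\cdot)$ lie within $O(\sigma^{a/2})$ of $\xi_l(\sigma)$. Different classes use different roots, because $|\xi_l(\sigma)-\xi_{l'}(\sigma)|/\sigma^{a/2}\to\infty$ for inequivalent $l,l'$.

So the roots of $p(y(\sigma),\cdot)$ and $p_\sigma(y(\sigma),\cdot)$ can be matched with error $O(\sigma^{a/2})$. Matching real numbers in decreasing order does at least as well. Since $c(\sigma)\to0$, this contradicts (4). □

The square root can be removed by rounding to the most degenerate polynomial nearby. The idea is that of Hodges' superefficient estimator in statistics.

Let $X=\{p_B\mid B\text{ a pencil of order }k\}$. This set is semialgebraic. It is closed, because the coefficients of $p_B$ determine $\operatorname{tr}B(y)^2$ and so bound $B$. By stratification [BCR98, Prop 9.1.8], we can fix closed sets
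$$\emptyset=X_{-1}\subseteq X_0\subseteq\dots\subseteq X_{\dim X}=X$$
such that each $X_j\setminus X_{j-1}$ is an analytic submanifold or is empty.

**Definition 2.3 (rounding)** Given a pencil $B$ and $\varepsilon>0$, let $j$ be the least index with $\operatorname{dist}(p_B,X_j)\le\sqrt\varepsilon$. An $\varepsilon$-rounding of $B$ is a pencil $\tilde B$ such that $p_{\tilde B}$ is a nearest point of $X_j$ to $p_B$.

**Lemma 2.4** Fix a pencil $A$. Suppose $\|p_{B_\varepsilon}-p_A\|=O(\varepsilon)$ as $\varepsilon\downarrow0$, and let $\tilde B_\varepsilon$ be an $\varepsilon$-rounding of $B_\varepsilon$. Then $\Delta(p_A,p_{\tilde B_\varepsilon})=O(\varepsilon)$.

**Proof:** Let $p_A\in X_j\setminus X_{j-1}$. Since $X_{j-1}$ is closed, the rounding selects this $j$ for all small $\varepsilon$. Then $p_{\tilde B_\varepsilon}$ is within $O(\varepsilon)$ of $p_A$ and lies on the manifold $X_j\setminus X_{j-1}$. In an analytic chart $\theta\mapsto p_\theta$ centred at $p_A$, it has parameter $\theta=O(\varepsilon)$.

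Bronshtein's theorem [Bro79, PR15] states that the ordered roots of a monic real-rooted polynomial, with coefficients that are smooth on an open set, are locally Lipschitz. Apply it to $p_\theta(y,\cdot)$ in the variables $(\theta,y)$, and use the compactness of $\mathbb B$. □

## 3 Eigenvalue Constrained Sets

We need a replacement for the simplex.

**Definition 3.1 (poised set)** A finite set $Y\subset\mathbb B$ is $\Lambda$-poised for order $k$ if, for all pencils $A,B$ of order $k$ and all real $t$,
$$\max_{y\in\mathbb B}|p_A(y,t)-p_B(y,t)|\le\Lambda^k\max_{y\in Y}|p_A(y,t)-p_B(y,t)|.$$

A poised set spans $\mathbb R^n$, as one sees by taking $A=0$, $B(y)=\langle w,y\rangle I$ and $t=0$.

Poised sets are robust hitting sets in the sense of Forbes and Shpilka [FS17], who proved that such sets exist with polynomial size, building on Heintz and Schnorr [HS80]. To obtain explicit numbers we give a direct proof, using the double sampling argument of Vapnik and Chervonenkis. Let $\mu$ be the uniform probability measure on $\mathbb B$.

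**Lemma 3.2** Let $f(y,\xi)$ be continuous on $\mathbb B\times\mathbb R^{m-1}$ and polynomial of degree at most $k$ in $\xi$. Let $Y$ consist of $2m$ independent points with law $\mu$. With probability at least $1-2^{1-m}$, every $\xi$ satisfies
$$\mu\Big\{y\ \Big|\ |f(y,\xi)|\le\max_{y'\in Y}|f(y',\xi)|\Big\}>\frac1{1600k}.$$

**Proof:** Put $q=2m$ and $\alpha=1/(1600k)$. Consider the sets $E=\{y\mid \eta^2-f(y,\xi)^2\ge0\}$ with $(\xi,\eta)\in\mathbb R^m$. Let $\pi_0$ be the probability that some such $E$ with $\mu(E)\le\alpha$ contains $Y$.

Extend the sample to $T=q/\alpha$ independent points. Given such an $E$, Markov's inequality shows that at most $2q$ of the new points lie in it, with probability at least $1/2$. So with probability at least $\pi_0/2$, some set $E$ contains the first $q$ points and at most $3q$ points in all.

By Warren's theorem [GJ95, Cor 2.1], $T\ge m$ polynomials of degree at most $2k$ in $m$ variables have at most $(16ekT/m)^m$ sign patterns. Hence the sets $E$ cut out at most $(32ek/\alpha)^m$ subsets of the $T$ points. Under a random reordering, a given subset of size at most $3q$ contains the first $q$ points with probability at most $(3\alpha)^q$. Therefore
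$$\pi_0\le2(32ek/\alpha)^m(3\alpha)^{2m}=2(288e/1600)^m\le2^{1-m}.\qquad□$$

From now on, $m=nk(k+1)+2$.

**Proposition 3.3 (random sets are poised)** With probability at least $1-2^{1-m}$, a set of $2m=2nk(k+1)+4$ independent points with law $\mu$ is $\Lambda$-poised for order $k$ with $\Lambda=6400nk$.

**Proof:** Apply Lemma 3.2 to $f=p_A(y,t)-p_B(y,t)$ with $\xi=(A,B,t)$. The Brudnyi–Ganzburg inequality [BG73] states that
$$\max_{\mathbb B}|F|\le(4n/\mu(E))^k\sup_E|F|$$
for polynomials $F$ of degree at most $k$ and measurable $E\subseteq\mathbb B$. Use it with $F=f(\cdot,\xi)$ and the set from Lemma 3.2. □

**Lemma 3.4** Let $Y$ be $\Lambda$-poised for order $k$. Let $A,B$ be pencils of order $k$ with $|\lambda_i(A(y))-\lambda_i(B(y))|\le\delta$ for all $i$ and all $y\in Y$.

1. We have $\|p_A-p_B\|\le\Lambda^kk\delta\,(1+\|A\|+\delta)^{k-1}$.
2. If $\gamma=\operatorname{dist}(0,W(A))>0$, then $\mathrm d(K(A),K(B))\le12\Lambda\gamma^{-1}\|A\|^{1-1/k}\delta^{1/k}$.

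**Proof:** For part 1, replace the factors $t-\lambda_i$ one at a time at each $y\in Y$, and use poisedness.

For part 2 we may assume $(6\Lambda)^k\delta\le\|A\|$. Otherwise the bound exceeds 1, because $\gamma\le\|A\|$. Let $\omega$ be as in Lemma 1.5, attained at $y^*$, and let $t$ be the larger of $\lambda_1(A(y^*))$ and $\lambda_1(B(y^*))$. At $(y^*,t)$, one of $p_A,p_B$ vanishes and the other is at least $\omega^k$.

Put $M=\max\{\|A\|,\omega\}$. Then $|t|\le2M$ and $\delta\le M$, so on $Y$ all factors of both polynomials have modulus at most $4M$. Poisedness gives
$$\omega^k\le\Lambda^kk\delta(4M)^{k-1}\le(6\Lambda)^k\delta M^{k-1}.$$
If $\omega>\|A\|$, this yields $\omega\le(6\Lambda)^k\delta\le\|A\|$, which is absurd. So $M=\|A\|$, and Lemma 1.5 finishes the proof. □

We can now describe the method. Call the oracle at the points $\bar x+\varepsilon y$ with $y\in Y$, and define the residual of a pencil $B$ of order $k$ by
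$$\rho_\varepsilon(B)=\max_{y\in Y}\max_{i\le k}\big|\lambda_i(B(y))-\varepsilon^{-1}g_i(\bar x+\varepsilon y)\big|.$$
Call $B$ *consistent* if $\rho_\varepsilon(B)\le L\varepsilon$. Since $Y$ spans $\mathbb R^n$, the residual has a minimizer $B_\varepsilon$. For $\varepsilon\le\varepsilon_0$ the active pencil is consistent, and hence so is $B_\varepsilon$. Finding $B_\varepsilon$ does not require knowledge of $L$.

**Theorem 3.5 (normal cones from spectra)** Suppose Robinson's constraint qualification holds at $\bar x$. Let $Y$ be $\Lambda$-poised for order $k$, and let $0<\varepsilon\le\varepsilon_0$. There is a constant $C$, depending on $G$, $\bar x$ and $Y$, such that the following hold.

1. Every consistent pencil $B$ satisfies
$$\mathrm d(K(B),N_S(\bar x))\le\frac{12\Lambda\|A\|}{\gamma}\Big(\frac{2L\varepsilon}{\|A\|}\Big)^{1/k}.$$
2. Every consistent pencil $B$ satisfies $\mathrm d(K(B),N_S(\bar x))\le C\sqrt\varepsilon$.
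3. Every $\varepsilon$-rounding $\tilde B_\varepsilon$ of $B_\varepsilon$ satisfies $\mathrm d(K(\tilde B_\varepsilon),N_S(\bar x))\le C\varepsilon$.

One set $Y$ of $2nk(k+1)+4$ points, with $\Lambda=6400nk$, serves for all such $G$ and $\bar x$.

**Proof:** By Proposition 1.4, $N_S(\bar x)=K(A)$, and every consistent $B$ satisfies the hypothesis of Lemma 3.4 with $\delta=2L\varepsilon$. Part 2 of that lemma gives the first claim, and part 1 gives $\|p_A-p_B\|=O(\varepsilon)$.

For small $\varepsilon$, the second claim now follows from Theorem 2.2 and Lemma 1.5. The third follows from Lemmas 2.4 and 1.5. Since $\mathrm d\le1$, enlarging $C$ covers the remaining $\varepsilon$. The last statement is Proposition 3.3. □

The fitted pencil need not be close to $A$, even up to a change of basis. Only its spectra are recovered. Oracle errors of size $O(\varepsilon^2)$ can be absorbed into $L$.

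Because all the eigenvalues are recovered, we also obtain subdifferentials of convex spectral functions, such as sums of largest eigenvalues.

**Corollary 3.6 (subdifferentials)** Let $\varphi:\mathbb R^N\to\mathbb R$ be a known convex function that is invariant under permutations, and let $f=\varphi\circ\lambda\circ G$. Let $\bar x$ be any point at which the eigenvalues of $G$ have multiplicity at most $k$, and let $Y$ be poised for order $k$. Then the eigenvalues at $\bar x$ and on $\bar x+\varepsilon Y$ determine a convex set within Hausdorff distance $O(\varepsilon)$ of $\partial f(\bar x)$, with a constant depending on $\varphi$, $G$, $\bar x$ and $Y$.

**Proof:** Let $A^1,\dots,A^J$ be the compressions of $DG(\bar x)$ to the eigenspaces of $G(\bar x)$, in decreasing order of eigenvalue. The proof of Proposition 1.4(2) applies to each eigenspace. Padding pencils with zero blocks shows that $Y$ is poised for every smaller order. So Lemmas 3.4(1) and 2.4 give pencils $\tilde B^j$ with $\Delta(p_{A^j},p_{\tilde B^j})=O(\varepsilon)$.

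Since $\varphi\circ\lambda$ is convex [Lew96], the support function of $\partial f(\bar x)$ is
$$f'(\bar x;y)=\varphi'\big(\lambda(G(\bar x));\,(\lambda(A^1(y)),\dots,\lambda(A^J(y)))\big).$$
Replacing $G(x)$ by $\operatorname{Diag}\lambda(G(\bar x))+\bigoplus_j\tilde B^j(x-\bar x)$ changes this function by $O(\varepsilon)$ on $\mathbb B$. □

## 4 Weaker Oracles

We next ask how much of the oracle's output is needed. A *counting oracle* returns the number of indices $i$ with $g_i(x)>0$. A *pass/fail oracle* reports only whether that number is zero.

In this section we are given $k$, a unit vector $v$ with $A(v)\preceq-\gamma_0I$ for some $\gamma_0>0$, and a number $\kappa\ge\|A\|/\gamma_0$. Put $E=-A(v)$ and $\hat A(y)=E^{-1/2}A(y)E^{-1/2}$. Then
$$K(\hat A)=K(A)=N_S(\bar x),\qquad\hat A(v)=-I,\qquad\|\hat A\|\le\kappa,\qquad\operatorname{dist}(0,W(\hat A))\ge1.$$
For a given $\delta$, the methods below use any radius $\varepsilon$ with
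$$\varepsilon\le\min\{\varepsilon_0/(2\kappa),\ \gamma_0\delta/(4L\kappa^2)\}.\tag{5}$$
The number of calls does not depend on this choice.

**Lemma 4.1** Let $y\in\mathbb B$, $i\le k$ and $0<\delta\le\kappa$. Then $\lceil\log_2(2\kappa/\delta)\rceil$ counting calls determine $\lambda_i(\hat A(y))$ to within $2\delta$. For $i=1$, pass/fail calls suffice.

**Proof:** By Ostrowski's form of the law of inertia [HJ13, Thm 4.5.9],
$$\lambda_i(A(y+tv))=\vartheta\,\big(\lambda_i(\hat A(y))-t\big)\quad\text{for some }\vartheta\ge\gamma_0.$$
Let $|t|\le\kappa$. By Proposition 1.4 and (5), the number $g_i(\bar x+\varepsilon(y+tv))$ has the sign of $\lambda_i(\hat A(y))-t$ whenever the latter exceeds $\delta$ in modulus. Also, $g_i>0$ exactly when the count is at least $i$. So bisection on $[-\kappa,\kappa]$ keeps $\lambda_i(\hat A(y))$ within $\delta$ of the current interval. □

**Theorem 4.2 (counting violations)** Under the assumptions of this section, for every $\theta\in(0,1)$,
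$$O\big(nk^4\log(2nk\kappa/\theta)\big)$$
counting calls determine a cone within distance $\theta$ of $N_S(\bar x)$. The implied constant is absolute.

**Proof:** Take $Y$ as in Proposition 3.3, and let $\delta=(\kappa/4)\big(\theta/(12\Lambda\kappa)\big)^k$. Estimate all $k$ eigenvalues of $\hat A$ at the $2m$ points of $Y$ by Lemma 4.1. This uses the stated number of calls. A pencil $B$ that best fits the estimates has eigenvalues within $4\delta$ of those of $\hat A$ on $Y$. Lemma 3.4 gives
$$\mathrm d(K(B),K(\hat A))\le12\Lambda\kappa(4\delta/\kappa)^{1/k}=\theta.\qquad□$$

No such bound holds for pass/fail oracles. The following standard argument hides a facet.

**Example 4.3** Let $n\ge5$ and write $x=(u,x_n)$. For $s\in\{\pm1\}^{n-1}\cup\{0\}$, let $S_s$ be defined by the $k=2n-1$ linear constraints
$$\pm u_i\le x_n,\qquad \frac{2\langle s,u\rangle}{n-1}\le x_n.$$
Here $\bar x=0$, $v=(0,1)$ and $\kappa=2$. Suppose a pass/fail algorithm has error below $(8n)^{-1/2}$ with probability at least $2/3$ on each $S_s$. Then it makes at least $e^{(n-1)/8}/3$ calls in the worst case. By Theorem 4.2, $O(n^5\log n)$ counting calls suffice.

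**Proof:** For $s\ne0$, the vector $w=(2s/(n-1),-1)$ is normal to $S_s$ and has $|w|\le\sqrt2$. Its inner product with $(s,1)\in S_0$ is 1. Hence the normal cones of $S_s$ and $S_0$ are at least $(2n)^{-1/2}$ apart.

For a fixed query and uniformly random signs $s$, Hoeffding's inequality shows that the answers for $S_s$ and $S_0$ differ with probability at most $e^{-(n-1)/8}$. An algorithm that makes $T$ calls and succeeds on $S_0$ with probability $2/3$ therefore succeeds on a random $S_s$ with probability at most $1/3+Te^{-(n-1)/8}$. □

In this example the determinant of the active pencil factors. When it does not, a pass/fail oracle gives geometric convergence.

**Theorem 4.4 (pass/fail oracles)** In addition to the assumptions of this section, suppose that $\det A(y)$ is irreducible over $\mathbb R$. Draw $Y$ as in Proposition 3.3. With probability at least $1-2^{1-m}$ there is a constant $C$, depending on the instance and on $Y$, with the following property. For every $\delta\in(0,1)$,
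$$(2m+2n)\lceil\log_2(2\kappa/\delta)\rceil$$
pass/fail calls determine a cone within distance $C\sqrt\delta$ of $N_S(\bar x)$. Thus each further bit of accuracy costs $O(nk^2)$ calls.

**Proof:** The polynomial $p=p_{\hat A}$ is a constant multiple of $\det A(y+tv)$, so it is irreducible. Let $\mathcal R$ be the space of homogeneous polynomials of degree $k$ in $(y,t)$ with no $t^k$ term. For $r\in\mathcal R$, put $\bar r(y)=r(y,\lambda^p_1(y))$.

If $r\ne0$, then the resultant of $p$ and $r$ in $t$ is a nonzero polynomial in $y$. It vanishes wherever $\bar r$ does, so $\bar r\ne0$ almost everywhere. It follows that there is a constant $C_1$ such that
$$\mu\{|\bar r|\le\eta\}>1/(1600k)\quad\Longrightarrow\quad\|r\|\le C_1\eta.\tag{6}$$
Indeed, a limit of normalized counterexamples would be a nonzero $r$ with $\bar r=0$ on a set of positive measure.

Use Lemma 4.1 to estimate $\lambda_1(\hat A(\cdot))$ on $Y$ and at the $2n$ signed coordinate vectors. Let $B$ be a pencil of order $k$ whose largest eigenvalue best fits these estimates. It agrees with that of $\hat A$ to within $4\delta$ at all these points, and the coordinate vectors bound $\|B\|$.

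For $r=p_B-p$ we have $\bar r(y)=p_B(y,\lambda^p_1(y))$. On $Y$, one factor of this product has modulus at most $4\delta$ and the others are bounded. So $\max_Y|\bar r|=O(\delta)$. Apply Lemma 3.2 to $f(y,B)=p_B(y,\lambda_1^p(y))$, adding dummy variables to reach dimension $m-1$. With the stated probability, (6) gives $\|p_B-p\|=O(\delta)$. Theorem 2.2 and Lemma 1.5 complete the proof. □

For $n\ge3$, the determinant is irreducible for almost every pencil. This is because complex symmetric matrices of corank at least two have codimension three, so a generic restriction to three variables defines a smooth plane curve.

## 5 Lower Bounds

### 5.1 Rates

We show that the exponents in parts 1 and 2 of Theorem 3.5 cannot be improved by any fixed set of directions. Let $\mathcal G$ be the class of maps $G:\mathbb R^n\to\mathbb S^k$ with $G(0)=0$, $\|DG(0)\|\le k+1$, a 1-Lipschitz derivative, and $\gamma\ge1$ at $\bar x=0$.

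**Theorem 5.1 (sharpness of the rates)** Let $n,k\ge2$ and let $Y$ be finite. There are $c>0$ and $G_0\in\mathcal G$ such that, for all small $\varepsilon$, the following hold.

1. Some $G\in\mathcal G$ has the same eigenvalues as $G_0$ on $\varepsilon Y$, while their normal cones are at least $c\sqrt\varepsilon$ apart.
2. Two members of $\mathcal G$ have the same eigenvalues on $\varepsilon Y$, while their normal cones are at least $c\,\varepsilon^{1/k}$ apart.

**Proof:** Remove $0$ from $Y$, and rotate coordinates so that $y_1\ne0$ for all $y\in Y$. With $E_{ij}$ the matrix units, let $\Gamma=\operatorname{Diag}(1,\dots,k)$ and
$$C^\pm=\sum_{i<k}(E_{i,i+1}+E_{i+1,i})\pm(E_{1k}+E_{k1}),\qquad A^\pm_\tau(y)=\Gamma^{1/2}(y_1I+\tau y_2C^\pm)\Gamma^{1/2}.$$
These pencils lie in $\mathcal G$ for small $\tau\ge0$. Put $G_0(y)=y_1\Gamma$.

The cone $K(A_\tau^\pm)$ is generated by the vectors $(1,\tau\xi,0,\dots,0)$ with $\lambda_k(C^\pm)\le\xi\le\lambda_1(C^\pm)$. We have $\lambda_1(C^+)=2$ and $\lambda_1(C^-)=2\cos(\pi/k)$. So $K(A^+_\tau)$ is at distance at least $c_1\tau$ from both $K(G_0)$ and $K(A_\tau^-)$, for some $c_1>0$.

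The matrices $C^\pm$ have zero diagonal, so $p_{A_\tau^\pm}-p_{G_0}=O(\tau^2)$. Also $p_{A^+_\tau}-p_{A^-_\tau}=O(\tau^k)$, because only cycles of length $k$ in the expansion of the determinant detect the sign. The eigenvalues of $G_0$ are simple on $Y$. Hence on $Y$ the eigenvalues of $A_\tau^+$ differ by $O(\tau^2)$ from those of $G_0$, and by $O(\tau^k)$ from those of $A^-_\tau$.

It remains to make the agreement exact. Suppose the eigenvalues of $A_\tau^+$ and of a pencil $A'$ differ by at most $\delta$ on $Y$. Choose matrices $F_y$ with $\|F_y\|\le\delta$ such that $A^+_\tau(y)+F_y$ has the eigenvalues of $A'(y)$. Fix smooth functions $\psi_y$ with $\psi_y(y)=1$ and with disjoint compact supports that avoid 0. Set
$$G(x)=A_\tau^+(x)+\varepsilon\sum_{y\in Y}\psi_y(x/\varepsilon)F_y.$$
Then $G$ has active pencil $A_\tau^+$, and it has the eigenvalues of $A'$ on $\varepsilon Y$. Its derivative has Lipschitz constant $O(\delta/\varepsilon)$. For part 1 take $A'=G_0$ and $\tau=c_2\varepsilon^{1/2}$, with $c_2$ small. For part 2 take $A'=A^-_\tau$ and $\tau=c_2\varepsilon^{1/k}$. □

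In particular, the constant in part 3 of Theorem 3.5 must depend on the instance.

### 5.2 Sample Size

Each oracle call returns $k$ active values, and a pencil has $nk(k+1)/2$ entries. One might therefore expect $O(nk)$ calls to be enough. The second case below shows that they are not.

**Theorem 5.2 (necessary sample sizes)** Suppose that either

1. $n\ge2$, $k\ge3$ and $|Y|\le k(n-1)$, or
2. $n\ge4\ell$, $k\ge8\ell\,2^\ell$ and $|Y|<4^\ell$ for some integer $\ell\ge1$.

Then there are two linear maps $\mathbb R^n\to\mathbb S^k$ that satisfy Robinson's constraint qualification at 0, have the same eigenvalues on $\varepsilon Y$ for every $\varepsilon>0$, and give different normal cones at 0.

**Proof:** It is enough to find two pencils with equal spectra on $Y$ and different largest eigenvalues at some $y^*$. Indeed, subtract $\langle w,y\rangle I$ from both, with $\langle w,y^*\rangle$ strictly between those two eigenvalues and with $|w|$ large. Robinson's condition then holds for both, and $y^*$ is feasible for exactly one. The feasible sets are closed convex cones, so their polars differ.

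For $J\ge3$, let $\mathcal C(T_1,\dots,T_J)$ be the symmetric block matrix with $T_j$ in position $(j,j+1)$ and $T_j^T$ in position $(j+1,j)$, indices modulo $J$, and zeros elsewhere. Suppose $T_j=\rho_jO_j$ with $\rho_j\ge0$ and $O_j$ orthogonal. Conjugation by a block diagonal orthogonal matrix turns it into
$$\mathcal C(\rho_1I,\dots,\rho_{J-1}I,\rho_JH),\qquad H=O_1\cdots O_J.$$
We use three consequences.

- The spectrum depends only on the $\rho_j$ and on the spectrum of $H$.
- If some $\rho_j=0$, the spectrum does not depend on $H$, since $O_j$ is then arbitrary.
- If all $\rho_j=1$, the matrix is $O+O^T$ for an orthogonal block shift $O$. Its largest eigenvalue is at most 2, with equality exactly when $H$ has the eigenvalue 1.

*Case 1.* Choose nonzero linear forms $T_1,\dots,T_k$, each vanishing on a group of at most $n-1$ points, such that the groups cover $Y$. The pencils $\mathcal C(\pm T_1,T_2,\dots,T_k)$ have equal spectra on $Y$. Where no $T_j$ vanishes, one has $H=1$ and the other has $H=-1$. By the Perron–Frobenius theorem, their largest eigenvalues differ there.

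*Case 2.* Group $4\ell$ coordinates of $y$ into pairs $u_1,\dots,u_\ell,v_1,\dots,v_\ell\in\mathbb R^2$. A pair $(a,b)$ acts on $\mathbb R^2$ by the matrix $\left(\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right)$. Let $R(u)$ act on $\mathbb R^2\otimes(\mathbb R^2)^{\otimes\ell}$ by applying $u_j$ to the $j$th of the last $\ell$ factors. It is a product of $\ell$ matrices, each of which is linear in one pair and is a scalar times an orthogonal matrix.

Let $F$ be the reflection that negates the first coordinate vector. For a $2^\ell\times2^\ell$ matrix $M$ with $\|M\|\le1$, define the orthogonal matrix
$$O_M=\begin{pmatrix}M&(I-MM^T)^{1/2}\\(I-M^TM)^{1/2}&-M^T\end{pmatrix}.$$
In the spirit of branching programs [Bar89], split the product
$$-R(u)FR(u)^T\,O_MR(v)FR(v)^TO_M^T$$
into $4\ell$ factors $T_j$, each linear in one pair, by absorbing the constant matrices into neighbouring factors. Then $A_M=\mathcal C(T_1,\dots,T_{4\ell})$ is a pencil of order $8\ell\,2^\ell$, and its $\rho_j$ do not depend on $M$.

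When all pairs are nonzero, $-H$ is a product of two reflections. Their unit normals have inner product
$$\frac{b_M(y)}{\prod_j|u_j||v_j|},\qquad b_M(y)=(u_1\otimes\dots\otimes u_\ell)^TM(v_1\otimes\dots\otimes v_\ell).$$
The spectrum of $H$ depends only on this inner product, and it contains 1 exactly when $b_M(y)=0$.

Since $|Y|<4^\ell$, we can choose $M\ne0$ with $b_M=0$ on $Y$. Then $A_M$ and $A_0$ have equal spectra on $Y$. Product vectors span the tensor space, so $b_M(y^*)\ne0$ at some $y^*$ whose pairs are unit vectors. There $\lambda_1(A_M(y^*))<2=\lambda_1(A_0(y^*))$. Padding with a zero block gives order $k$. □

Thus any fixed set of directions that always gives convergence needs more than $k(n-1)$ points when $n\ge2$ and $k\ge3$. It needs $\Omega(k^2/\log^2k)$ points when $n\ge4\log_2k$. The bound $O(nk^2)$ therefore cannot be replaced by $O(n^ak^b)$ with $a<1$ or $b<2$.

## 6 Conclusion

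Smooth constraint functions and a finitely generated normal cone are not what makes a fixed sample sufficient. Under Robinson's constraint qualification, the eigenvalues of a $C^{1,1}$ symmetric matrix function at $O(nk^2)$ points approximate the whole normal cone. The attainable rate at each instance is linear, every consistent fit converges at a square-root rate, and the worst-case rate for fixed directions is $\varepsilon^{1/k}$. Given an interior direction and conditioning bounds, the number of violated constraints carries enough information for a polynomial bound on oracle calls, while feasibility alone does not.

Three matters remain open. The fit and the rounding are semialgebraic problems, so quantifier elimination solves them, but we have no polynomial-time method for either. The constant in Theorem 2.2 is obtained by contradiction and is not explicit. Finally, when $n$ and $k$ are both large, our lower bounds of order $nk$ and $k^2/\log^2k$ leave a gap to the upper bound $nk^2$.
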